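\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\textbf{Proof.}}{\hfill $\Box$\medskip}
\numberwithin{equation}{section}

\newcommand{\ub}{\overline{u}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}

\title{Nonnegative controls with energy regularization:
costs and sharp worst-case errors for bounded targets of compact support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distributed control of the Poisson equation on a convex
polytope in $\R^n$, $n\le3$, with energy regularization and with
nonnegativity as the only constraint on the control. Without constraints,
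the cost of tracking a target with jumps tends to infinity as the
regularization parameter $\varrho$ tends to zero. With the sign constraint,
the controls converge in the energy norm for every bounded target of compact
support. We determine the $L^2$ error of the state, relative to the
unregularized optimal state, in the worst case over all targets which are
bounded by one and vanish outside a fixed interior subdomain. The
regularization error has the exact order $\varrho^{3/4}$,
$(\varrho\log|\log\varrho|/|\log\varrho|)^{1/2}$, and $\varrho^{1/2}$ for
$n=1,2,3$, respectively. Linear finite elements on quasi-uniform meshes with
nonpositive off-diagonal stiffness entries add an error of exact order $h$
for $n=1$, and $h|\log h|^{1/2}$ for $n=2,3$. No method which uses only the
load vector of the target has a better order. For $n=2$ the exponents of
$\varrho$ and $h$ cannot be raised even for infinitely differentiable targets.
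\end{abstract}

\section{Introduction}
In tracking type optimal control one looks for a source whose state is close
to a prescribed target, while a regularization term limits what is spent on
this source. For the Poisson equation a natural measure of the cost is the
energy norm, i.e., the norm in $H^{-1}(\Omega)$. In the absence of
constraints, the regularization error was analyzed in \cite{NS}, and the
finite element error in \cite{LSY}. Both are governed by the Sobolev
regularity of the target. If the target is not in $H^1_0(\Omega)$, e.g., if it
has jumps, then the cost tends to infinity as the regularization is removed,
see \cite[Section 2.1]{LLSY}. State constraints and two-sided control
constraints were included by Gangl, L\"oscher and Steinbach \cite{GLS}, whose
work is our starting point. For bounded controls without regularization,
finite element error estimates are given in \cite{DH}.

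If the control is bounded from one side only, it may concentrate to a measure.
For a fixed regularization parameter this problem arises in the optimal
control of an obstacle \cite{ALY}. Nonnegative measures without any cost term
are treated in \cite{CS}, and measures which are penalized by their total
variation in \cite{CCK,PV}. For the latter problem, Pieper and Vexler
\cite{PV} showed that a bounded target leads to a bounded state and to a
control in $H^{-1}(\Omega)$, and they estimated the finite element error of
the state by $h$ times a logarithmic factor. This is the earlier result
closest to ours.

Let $\Omega\subset\R^n$, $n=1,2,3$, be a bounded convex polytope. We write
$\|\cdot\|$ for the norm in $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$
for the inner product and its extension to
$H^{-1}(\Omega)\times H^1_0(\Omega)$. A control $z$ and its state
$u\in H^1_0(\Omega)$ are related by $-\Delta u=z$, and the cost of the control
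is $\|z\|_{H^{-1}(\Omega)}=\|\nabla u\|$. For a target $\ub\in L^2(\Omega)$
the reduced functional reads
\begin{equation}\label{J}
\mathcal{J}_\varrho(u)=\frac12\,\|u-\ub\|^2+\frac12\,\varrho\,\|\nabla u\|^2 .
\end{equation}
In \cite{GLS} it is minimized subject to $f_-\le-\Delta u\le f_+$. The discrete
state $u_{\varrho h}$ is piecewise linear, and the constraints are tested with
the nodal basis functions. The following is known for this method.

\begin{lemma}[{\cite[Lemma 2.1, Theorem 3.4]{GLS}}]\label{known}
Let $f_\pm\in L^2(\Omega)$, and let $\ub\in H^1_0(\Omega)$ satisfy
$f_-\le-\Delta\ub\le f_+$. For $\varrho=h^2$ one has
\[
\|u_{\varrho h}-\ub\|\le c\,h^2\,\big(\|\Delta\ub\|+\|f_-\|+\|f_+\|\big).
\]
\end{lemma}

\noindent
The experiments in \cite{GLS} also include the characteristic function of a
square, to which Lemma \ref{known} does not apply. A reasonable control is
obtained there with $f_-=0$ and large upper bounds. This suggests a question:
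\emph{is the sign condition alone enough to keep the cost of a discontinuous
target finite, and how accurate is the method in that case?}

We therefore denote by $u_\varrho$, $\varrho>0$, the minimizer of \eqref{J} in
the cone
\[
K:=\big\{v\in H^1_0(\Omega):\ \langle\nabla v,\nabla\varphi\rangle\ge0
\ \mbox{ for all } 0\le\varphi\in H^1_0(\Omega)\big\},
\]
and by $z_\varrho=-\Delta u_\varrho$ its control. The target is in general out
of reach. Errors are measured against the best possible state $u_0$, which is
the $L^2$ projection of $\ub$ onto the closure $\overline K$ of $K$ in
$L^2(\Omega)$. We fix a nonempty open set $\omega\Subset\Omega$ and consider the
targets in
\[
\U:=\big\{\ub\in L^2(\Omega):\ |\ub|\le\chi_\omega\big\}.
\]
All solutions are positively homogeneous in $\ub$, so the bound one is only a
normalization.

We will show that the squared cost is at most the capacity of $\omega$ for
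$\ub\in\U$, and that $z_\varrho$ converges in $H^{-1}(\Omega)$. As in
\cite{PV}, the reason is that the state does not exceed the target where the
control acts. Our main result is the two-sided estimate
\begin{equation}\label{main}
c_1\,\big(\gamma(\varrho)+h\,\ell_h^{1/2}\big)\le
\sup_{\ub\in\U}\|u_{\varrho h}-u_0\|\le
c_2\,\big(\gamma(\varrho)+h\,\ell_h^{1/2}\big)
\end{equation}
for all small $h>0$ and $\varrho\ge0$, on quasi-uniform meshes whose stiffness
matrix has no positive off-diagonal entry. Here $\gamma(0):=0$, and
\[
\gamma(\varrho):=\begin{cases}
\varrho^{3/4}, & n=1,\\[1mm]
\Big(\varrho\,\dfrac{\log|\log\varrho|}{|\log\varrho|}\Big)^{1/2}, & n=2,\\[3mm]
\varrho^{1/2}, & n=3,
\end{cases}
\qquad
\ell_h:=\begin{cases}1,& n=1,\\ |\log h|,& n=2,3.\end{cases}
\]
In particular, every logarithm in \eqref{main} is necessary. We are not aware
of earlier estimates of this kind for one-sided control constraints.

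Section \ref{sec:reg} contains the bound for the cost and the upper and lower
bounds for the regularization error. In Section \ref{sec:fem} we estimate the
finite element error uniformly in $\varrho$, prove \eqref{main}, and discuss
the convergence of the discrete controls. In Section \ref{sec:smooth} we
construct, for $n=2$, a smooth target for which the exponents in \eqref{main}
are attained. We close with some open questions.

\section{Regularization error estimates}\label{sec:reg}
Positive constants $c$ depend only on $\Omega$, on $\omega$, and later on the
shape regularity and quasi-uniformity of the mesh. The same holds for the
thresholds below which $\varrho$ and $h$ are called small, and $a\simeq b$ means
$a\le cb$ and $b\le ca$. We set
$\|v\|_\varrho^2:=\|v\|^2+\varrho\|\nabla v\|^2$.

Let $S$ be the solution operator of the Dirichlet problem for $-\Delta$, and let
$G$ be its Green function. For $n=2,3$, the difference $G(x,y)-E(|x-y|)$ is
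smooth in $\Omega\times\Omega$, where $E(t)=-\frac1{2\pi}\log t$ and
$E(t)=\frac1{4\pi t}$, respectively. Since $\Omega$ is convex, $S$ maps
$L^2(\Omega)$ continuously into $H^2(\Omega)\subset C(\overline\Omega)$. For a
finite measure $\zeta$ we thus have $S\zeta\in L^2(\Omega)$ and
\begin{equation}\label{dual}
\langle S\zeta,-\Delta p\rangle=\int_\Omega p\,d\zeta\quad
\mbox{for all } p\in H^2(\Omega)\cap H^1_0(\Omega).
\end{equation}

\subsection{The cost of the control}
For $\varrho>0$ the state $u_\varrho\in K$ is characterized by
\begin{equation}\label{VI}
\varrho\,\langle\nabla u_\varrho,\nabla(v-u_\varrho)\rangle+
\langle u_\varrho-\ub,v-u_\varrho\rangle\ge0\quad\mbox{for all } v\in K.
\end{equation}
Following \cite{GLS}, we use the multiplier
\[
w_\varrho:=\varrho\,u_\varrho+S(u_\varrho-\ub)\in H^1_0(\Omega),\qquad\varrho\ge0,
\]
so that the left hand side of \eqref{VI} equals
$\langle\nabla w_\varrho,\nabla(v-u_\varrho)\rangle$. The next lemma is a
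consequence of the classical theory of the obstacle problem, cf.\ \cite{ALY}.

\begin{lemma}\label{kkt}
For $\ub\in L^2(\Omega)$ and $\varrho>0$ we have $0\le w_\varrho\in H^2(\Omega)$
and
\begin{equation}\label{zformula}
0\le\varrho\,z_\varrho=(\ub-u_\varrho)\,\chi_{\{w_\varrho=0\}} .
\end{equation}
\end{lemma}

\begin{proof}
Testing \eqref{VI} with $v=u_\varrho+S\psi$, $0\le\psi\in L^2(\Omega)$, gives
$w_\varrho\ge0$. The choices $v=0$ and $v=2u_\varrho$ give
$\langle z_\varrho,w_\varrho\rangle=0$. With $f:=u_\varrho-\ub$ we also have
$-\Delta w_\varrho-f=\varrho z_\varrho\ge0$. Hence $w_\varrho$ solves the
obstacle problem with obstacle zero and load $f\in L^2(\Omega)$. The
Lewy--Stampacchia inequality $f\le-\Delta w_\varrho\le f^+$, see
\cite[Chapter 5]{Ro}, shows $z_\varrho\in L^2(\Omega)$ and
$w_\varrho\in H^2(\Omega)$. Now $z_\varrho=0$ almost everywhere in
$\{w_\varrho>0\}$, and $\Delta w_\varrho=0$ almost everywhere in
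$\{w_\varrho=0\}$.
\end{proof}

\begin{theorem}\label{cost}
Let $\ub\in L^2(\Omega)$ satisfy $\ub\le\phi$ for some $\phi\in H^1_0(\Omega)$.
Then
\begin{equation}\label{costbound}
\|z_\varrho\|^2_{H^{-1}(\Omega)}+2\varrho\,\|z_\varrho\|^2\le\|\nabla\phi\|^2
\quad\mbox{for all }\varrho>0 .
\end{equation}
Moreover, $u_0\in K$, and $z_\varrho\to z_0:=-\Delta u_0$ in $H^{-1}(\Omega)$ as
$\varrho\to0$.
\end{theorem}

\begin{proof}
By \eqref{zformula} we have $z_\varrho(\varrho z_\varrho+u_\varrho-\ub)=0$.
Integration gives
\[
\|\nabla u_\varrho\|^2+\varrho\|z_\varrho\|^2=\langle z_\varrho,\ub\rangle
\le\langle z_\varrho,\phi\rangle
\le\tfrac12\|\nabla u_\varrho\|^2+\tfrac12\|\nabla\phi\|^2,
\]
which is \eqref{costbound}. Let $u^*\in K$ be a weak limit in $H^1_0(\Omega)$
along a sequence $\varrho\to0$. From
$\mathcal J_\varrho(u_\varrho)\le\mathcal J_\varrho(v)$ we get
$\|u^*-\ub\|\le\|v-\ub\|$ for all $v\in K$, i.e., $u^*=u_0$. Then
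$\mathcal J_\varrho(u_\varrho)\le\mathcal J_\varrho(u_0)$ implies
$\|\nabla u_\varrho\|\le\|\nabla u_0\|$, so the convergence is strong.
\end{proof}

\noindent
Let $\capa(\omega)$ be the minimum of $\|\nabla\phi\|^2$ over all
$\phi\in H^1_0(\Omega)$ with $\phi\ge\chi_\omega$.

\begin{corollary}\label{apriori}
Let $\ub\in\U$ and $\varrho\ge0$. Then $z_\varrho$ is a nonnegative measure on
$\overline\omega$, and both its mass and $\|z_\varrho\|^2_{H^{-1}(\Omega)}$ are
at most $\capa(\omega)$. Furthermore,
\[
0\le u_\varrho\le1,\qquad w_\varrho\ge0,\qquad|\Delta w_\varrho|\le2,\qquad
\int_\Omega w_\varrho\,dz_\varrho=0,
\]
and $\varrho z_\varrho\le\chi_\omega$ if $\varrho>0$.
\end{corollary}

\begin{proof}
Let $\varrho>0$. Since $u_\varrho=Sz_\varrho\ge0$, \eqref{zformula} gives
$\varrho z_\varrho\le\chi_\omega$, and $z_\varrho=0$ where $u_\varrho>1$. Hence
$\|\nabla(u_\varrho-1)^+\|^2=\langle z_\varrho,(u_\varrho-1)^+\rangle=0$, and
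$|\Delta w_\varrho|\le|u_\varrho-\ub|\le2$. With the minimizer $\phi$ in the
definition of the capacity, \eqref{costbound} bounds the cost, and the mass is
at most $\langle z_\varrho,\phi\rangle\le\capa(\omega)$. The case $\varrho=0$
follows since $u_\varrho\to u_0$ and $w_\varrho\to w_0$ in $H^1_0(\Omega)$.
\end{proof}

\subsection{Upper bound}
The dimension enters through the following lemma. For $n=2$ it combines two
restrictions on the concentration of the control: the bound for its density,
and the bound for its state.

\begin{lemma}\label{kernel}
Let $\varrho>0$ be small, and let $0\le\varrho z\le\chi_\omega$ and $Sz\le1$.
Then
\[
\varrho\,|\langle z,e\rangle|\le c\,\gamma(\varrho)\,\|e\|_\varrho\quad
\mbox{for all } e\in H^1_0(\Omega).
\]
\end{lemma}

\begin{proof}
Since $G\ge c$ on $\omega\times\omega$, we have $\int z\,dx\le c$. Let $Y$ be
the decaying fundamental solution of $-\Delta+\varrho^{-1}$ in $\R^n$, and let
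$g:=Y*z$. Testing $-\varrho\Delta g+g=\varrho z$ with $e$ and with $g$ gives
\[
\varrho\,|\langle z,e\rangle|\le
\Big(\varrho\int_\omega z\,g\,dx\Big)^{1/2}\|e\|_\varrho .
\]
It remains to show $g\le c\,\gamma(\varrho)^2/\varrho$ in $\omega$. For $n=1$
this follows from $Y\le\frac12\sqrt\varrho$. For $n=3$ and $x,y\in\omega$ we
have $Y(x-y)\le E(|x-y|)\le G(x,y)+c$, and hence $g\le Sz+c\le c$.

Let $n=2$ and $L:=|\log\varrho|$. If $x,y\in\omega$ and $|x-y|\le2\sqrt\varrho$,
then $G(x,y)\ge cL$. Because of $Sz\le1$, the mass of $z$ in any disc of radius
$\sqrt\varrho$ is therefore at most $c/L$. With $t=|x|/\sqrt\varrho$ and the
modified Bessel function $K_0$ we have $Y(x)=K_0(t)/(2\pi)$. This is at most
$c\log(2/t)$ for $t\le1$, and at most $c\exp(-t)$ for $t\ge1$. We split the
convolution into three parts. By $z\le1/\varrho$, the part $t\le L^{-1/2}$
contributes at most
\[
c\int_0^{L^{-1/2}}t\,\log(2/t)\,dt\le c\,\frac{\log L}{L}.
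\]
For $L^{-1/2}\le t\le1$ the kernel is at most $c\log L$ and the mass is at most
$c/L$. Finally, the ring $k\le t\le k+1$ is covered by $ck$ discs of radius
$\sqrt\varrho$, so the part $t\ge1$ contributes at most
$cL^{-1}\sum_{k\ge1}k\exp(-k)$.
\end{proof}

\begin{theorem}\label{regup}
For $\ub\in\U$ and small $\varrho$ we have
$\|u_\varrho-u_0\|\le c\,\gamma(\varrho)$.
\end{theorem}

\begin{proof}
Let $e:=u_{\varrho/2}-u_\varrho$. We test the variational inequalities for
$\varrho$ and $\varrho/2$ with each other's solution and add them. This gives
\[
2\,\|e\|^2+\varrho\,\|\nabla e\|^2\le\varrho\,\langle z_\varrho,e\rangle .
\]
By Corollary \ref{apriori}, Lemma \ref{kernel} applies to $z_\varrho$, and
$\|e\|\le c\gamma(\varrho)$ follows. We sum this estimate over the parameters
$2^{-k}\varrho$, $k\ge0$, using $\gamma(\varrho/2)\le2^{-1/2}\gamma(\varrho)$
and Theorem \ref{cost}.
\end{proof}

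\subsection{Lower bound}
All our examples are obtained by prescribing the control and the multiplier.
We fix an open cube $Q\Subset\omega$ and a function $\eta\in C_0^\infty(\omega)$
with $0\le\eta\le1$ and $\eta=1$ near $\overline Q$. We also fix
$\psi\in C_0^\infty(B_2(0))$ with $0\le\psi\le1$ and $\psi=1$ in $B_1(0)$.

\begin{lemma}\label{construct}
Let $\zeta$ be a finite nonnegative measure on $\overline Q$, and $v:=S\zeta$.
Let $0\le q\in H^2(\Omega)$ vanish outside $Q$ and satisfy $\int q\,d\zeta=0$.
For the target
\[
\ub:=-\Delta(\eta\,Sv-q)
\]
we have $u_0=v$ and $w_0=(1-\eta)Sv+q$. This target vanishes outside $\omega$,
equals $v+\Delta q$ in $Q$, and satisfies
$\|\ub\|_{L^\infty(\Omega)}\le c\,\|v\|_{L^\infty(\Omega)}
+\|\Delta q\|_{L^\infty(\Omega)}$.
\end{lemma}

\begin{proof}
By mollifying $\zeta$ and using \eqref{dual}, we see that $v$ is a weak $L^2$
limit of elements of $K$. Thus $v\in\overline K$. The function
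$p:=(1-\eta)Sv+q$ is nonnegative, and $-\Delta p=v-\ub$. Hence
$\langle v-\ub,u\rangle\ge0$ for all $u\in\overline K$, while
$\langle v-\ub,v\rangle=\int p\,d\zeta=0$. These relations characterize the
projection onto the cone $\overline K$. The other claims follow from the
product rule and the interior gradient estimate for $Sv$.
\end{proof}

\begin{remark}
By the proof of Theorem \ref{cost}, the cost tends to infinity whenever
$u_0\notin H^1_0(\Omega)$. Take $q=0$, and let $\zeta$ be a point mass for $n=2$,
or the length measure of a segment for $n=3$. Then $\ub\in L^p(\Omega)$ for all
$p<\infty$, but $u_0\notin H^1(\Omega)$. So for $n=2,3$, boundedness of the
target cannot be replaced by integrability to a finite power. A condition near
$\partial\Omega$ is needed as well: for $\ub=1$ we have $u_0=1$, because
$\min\{1,k\,S1\}\in K$ for all $k>0$.
\end{remark}

\begin{theorem}\label{reglow}
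For every small $\varrho>0$ there is a target $\ub\in\U$ with
$\|u_\varrho-u_0\|\ge c\,\gamma(\varrho)$.
\end{theorem}

\begin{proof}
By homogeneity it suffices to find a target with $|\ub|\le c\chi_\omega$. We use
an array of small balls, as in the homogenization example of \cite{CM}. Divide
$Q$ into $N=k^n$ congruent cubes with centers $y_j$, and set
\[
\zeta:=\frac1N\sum_{j=1}^N
\frac{\chi_{B_\varepsilon(y_j)}}{|B_\varepsilon(y_j)|},\qquad
\psi_t(x):=\sum_{j=1}^N\psi\Big(\frac{x-y_j}{t}\Big).
\]
All radii below are $o(1/k)$ as $\varrho\to0$, so balls with different centers
$y_j$ are disjoint and contained in $Q$. For $n=1$ the state $v=S\zeta$ is
bounded by $c$. For $n=2,3$ we have
\begin{equation}\label{potential}
0\le v\le c\,\big(1+N^{-1}E(\varepsilon)\big).
\end{equation}
Indeed, only a bounded number of cubes lie within one cube diameter of a given
point $x$. Each of them contributes at most $cN^{-1}(1+E(\varepsilon))$ to
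$v(x)$, and all the others together at most $c\int_Q(1+|E(|x-y|)|)\,dy$.

We take the target of Lemma \ref{construct} and write $e:=u_\varrho-u_0$. For
$t\ge\varepsilon$ we have
\begin{equation}\label{test}
1=\langle\zeta,\psi_t\rangle=\langle z_\varrho,\psi_t\rangle+
\langle e,\Delta\psi_t\rangle,\qquad
\|\psi_t\|+t^2\|\Delta\psi_t\|\le c\,N^{1/2}t^{n/2}.
\end{equation}

\emph{The cases $n=1$ and $n=3$.} Let $q=0$ and $\varepsilon=t=\sqrt\varrho$. We
choose $N=1$ for $n=1$, and $N\simeq\varrho^{-1/2}$ for $n=3$, so that $v\le c$.
In $Q$ we have $\ub=u_0$, and therefore $\varrho z_\varrho\le|e|$ by
\eqref{zformula}. Now \eqref{test} gives
$1\le cN^{1/2}\varrho^{n/4-1}\|e\|$, which is the assertion.

\emph{The case $n=2$.} With $L=|\log\varrho|$ we choose
\[
N\simeq L,\qquad\varepsilon^2=\varrho/L,\qquad s^2=\varrho/\sqrt L,\qquad
d^2=\varrho\log L .
\]
Then $2\varepsilon\le s\le d$ and $d/\sqrt N\simeq\gamma(\varrho)$. Moreover,
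$\varrho\zeta\le c$, and $v\le c$ by \eqref{potential}. Let
\[
q(x):=\sum_{j=1}^N\psi\Big(\frac{x-y_j}{2d}\Big)\,
\big((|x-y_j|-\varepsilon)^+\big)^2 .
\]
The second derivatives of $q$ are bounded by $c$. We have $q\ge s^2/4$ in the
rings $s\le|x-y_j|\le2d$, and $q=0$ outside the discs $B_{4d}(y_j)$. Recall that
$w_0=q$ in $Q$. The purpose of $q$ is to leave the control $z_\varrho$ only two
options, to move by the distance $d$ or to stay within the distance $s$.

To see this, we use \eqref{VI} with the test function $u_0$, and apply Lemma
\ref{kernel} to a fixed multiple of $\zeta$:
\[
\langle z_\varrho,w_0\rangle=\langle u_0-\ub,e\rangle\le
-\varrho\,\langle\zeta,e\rangle-\|e\|_\varrho^2\le c\,\gamma(\varrho)^2 .
\]
Hence the total mass of $z_\varrho$ in the rings is at most
$c\gamma(\varrho)^2/s^2=c\log L/\sqrt L\le1/4$. If
$\langle z_\varrho,\psi_d\rangle\le3/4$, then \eqref{test} gives
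$\|e\|\ge cd/\sqrt N$, and we are done. Otherwise the masses
$m_j:=\int_{B_s(y_j)}z_\varrho\,dx$ satisfy $\sum_jm_j\ge1/2$.

If $m_j>0$, then by \eqref{zformula} there is a point $y\in B_s(y_j)$ with
$w_\varrho(y)=0$. The function $w_\varrho-w_0$ is nonpositive at $y$. It is
nonnegative on $\partial B_{5d}(y)$, where $w_0$ vanishes. Since
$-\Delta(w_\varrho-w_0)=\varrho z_\varrho+e$, the representation formula for
the disc yields
\[
\int_{B_{5d}(y)}\log\frac{5d}{|x-y|}\;(\varrho z_\varrho+e)\,dx\le0 .
\]
In $B_s(y_j)$ the logarithm is at least $\log(5d/(2s))\ge\frac14\log L$, and its
$L^2$ norm over $B_{5d}(y)$ is $cd$. We obtain
\[
m_j\,\varrho\log L\le c\,d\,\|e\|_{L^2(B_{6d}(y_j))}\quad\mbox{for all } j .
\]
Summation gives $d^2\le c\,d\,\sqrt N\,\|e\|$, and again
$\|e\|\ge c\gamma(\varrho)$.
\end{proof}

\section{Finite element discretization}\label{sec:fem}
Let $V_h=\mbox{span}\{\varphi_i\}_{i=1}^M\subset H^1_0(\Omega)$ be the space of
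continuous piecewise linear functions on a shape regular and quasi-uniform
simplicial mesh, with interior nodes $x_i$ and maximal element diameter $h$. We
denote by $I_h$ the nodal interpolation and by $P_h$ the Ritz projection onto
$V_h$. The Aubin--Nitsche argument gives
\begin{equation}\label{AN}
\|v-P_hv\|\le c\,h\,\|\nabla v\|\quad\mbox{for all } v\in H^1_0(\Omega).
\end{equation}
For $f_-=0$ and $f_+=\infty$, the discrete admissible set of \cite{GLS} is
\[
K_h:=\big\{v_h\in V_h:\ \langle\nabla v_h,\nabla\varphi_i\rangle\ge0
\ \mbox{ for } i=1,\ldots,M\big\},
\]
and $P_hK\subset K_h$. For $\varrho\ge0$ let $u_{\varrho h}$ be the minimizer of
\eqref{J} in $K_h$, i.e.,
\begin{equation}\label{VIh}
\varrho\,\langle\nabla u_{\varrho h},\nabla(v_h-u_{\varrho h})\rangle+
\langle u_{\varrho h}-\ub,v_h-u_{\varrho h}\rangle\ge0\quad
\mbox{for all } v_h\in K_h .
\end{equation}
We set $\mu_i:=\langle\nabla u_{\varrho h},\nabla\varphi_i\rangle\ge0$. For the
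upper bounds we assume
\begin{equation}\label{M}
\langle\nabla\varphi_i,\nabla\varphi_j\rangle\le0\quad\mbox{for all } i\ne j .
\end{equation}
This holds for all meshes if $n=1$, for Delaunay meshes if $n=2$, and for meshes
without obtuse dihedral angles if $n=3$. We fix an open set $\omega_1$ with
$\omega\Subset\omega_1\Subset\Omega$.

\subsection{Upper bound}
\begin{lemma}\label{disccost}
Assume \eqref{M}. Let $\ub\in\U$, $\varrho\ge0$, and let $h$ be small. Then
$\mu_i=0$ for $x_i\notin\omega_1$, and
\[
\|\nabla u_{\varrho h}\|+\sum_{i=1}^M\mu_i\le c .
\]
\end{lemma}

\begin{proof}
Let $w_h:=\varrho u_{\varrho h}+P_hS(u_{\varrho h}-\ub)$. Since the stiffness
matrix is invertible, \eqref{VIh} states that
$\sum_iw_h(x_i)(\nu_i-\mu_i)\ge0$ for all $\nu\in[0,\infty)^M$. Hence $w_h\ge0$
and $\mu_iw_h(x_i)=0$. By \eqref{M} the inverse of the stiffness matrix is
nonnegative, so that $u_{\varrho h}\ge0$.

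Let $\mu_i>0$. Then \eqref{M} implies $u_{\varrho h}(x_i)>0$ and
\[
\varrho\,\mu_i+\langle u_{\varrho h}-\ub,\varphi_i\rangle=
\langle\nabla w_h,\nabla\varphi_i\rangle\le0 .
\]
With $\|\varphi_i\|^2=\frac2{n+2}\int_\Omega\varphi_i\,dx$ we find
\[
0<\frac2{n+2}\,u_{\varrho h}(x_i)\int_\Omega\varphi_i\,dx\le
\langle u_{\varrho h},\varphi_i\rangle\le\int_\omega\varphi_i\,dx .
\]
Therefore $x_i\in\omega_1$ and $u_{\varrho h}(x_i)\le(n+2)/2$. For a fixed
$\theta\in C_0^\infty(\Omega)$ with $\theta=1$ in $\omega_1$ it follows that
\[
\frac2{n+2}\,\|\nabla u_{\varrho h}\|^2=
\frac2{n+2}\sum_i\mu_i\,u_{\varrho h}(x_i)\le\sum_i\mu_i=
\langle\nabla u_{\varrho h},\nabla I_h\theta\rangle\le
c\,\|\nabla u_{\varrho h}\| ,
\]
which proves the assertion.
\end{proof}

\noindent
Since the controls are bounded as measures, we need a pointwise estimate for the
Ritz projection of the multiplier. For functions with bounded Laplacian the
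standard argument gives the order $h^2|\log h|^2$. We save one logarithm by
using that the multiplier is nonnegative, and that only points where it is
small matter. We rely on the interior maximum norm estimate of Schatz and
Wahlbin \cite{SW} for discrete harmonic functions. There is a constant
$c_0\ge1$ such that
\begin{equation}\label{SW}
|v_h(x)|\le c\,d^{-n/2}\,\|v_h\|_{L^2(B_d(x))}
\end{equation}
whenever $B_d(x)\Subset\Omega$, $d\ge c_0h$, and $v_h\in V_h$ satisfies
$\langle\nabla v_h,\nabla\varphi\rangle=0$ for all $\varphi\in V_h$ with support
in $B_d(x)$.

\begin{lemma}\label{ritz}
Let $0\le w\in H^1_0(\Omega)$ with $|\Delta w|\le2$, and let $h$ be small. Then
\[
|w(x)-P_hw(x)|\le w(x)+c\,h^2\ell_h\quad\mbox{for all } x\in\omega_1 .
\]
\end{lemma}

\begin{proof}
For $n=1$ this follows from $P_h=I_h$. Let $n=2,3$, fix $x\in\omega_1$, and set
$s:=w(x)^{1/2}$. We first show
\begin{equation}\label{morrey}
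|w|_{H^2(B_r(x)\cap\Omega)}\le c\,\max\{r,s\}^{n/2}\quad\mbox{for all } r>0 .
\end{equation}
By monotonicity we may assume $r\ge s$. If $B_{8r}(x)\subset\Omega$, then
Harnack's inequality gives $w\le c(w(x)+r^2)\le cr^2$ in $B_{2r}(x)$, and
\eqref{morrey} follows from the interior $H^2$ estimate, see
\cite[Chapter 8]{GT}. Otherwise $r\ge c$, and we use $\|w\|_{H^2(\Omega)}\le c$.

Let $\xi:=w-I_hw$, so that $w-P_hw=\xi-P_h\xi$. Let $d_j:=2^jc_0h$ for
$j=0,\ldots,J$, where $d_J\simeq\mbox{diam}\,\Omega$ and $J\le c\ell_h$. We take
a smooth partition of unity $\{\theta_j\}_{j=0}^J$ on $\Omega$ such that
$\theta_j$ is supported in $B_{2d_j}(x)$, vanishes in $B_{d_j/2}(x)$ for
$j\ge1$, and satisfies $|\nabla\theta_j|\le c/d_j$. By \eqref{AN}, the local
interpolation error estimates and \eqref{morrey},
\[
\|P_h(\theta_j\xi)\|\le\|\theta_j\xi\|+c\,h\,\|\nabla(\theta_j\xi)\|\le
c\,h^2\,|w|_{H^2(B_{3d_j}(x)\cap\Omega)}\le c\,h^2\max\{d_j,s\}^{n/2}.
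\]
Moreover, $|P_h(\theta_j\xi)(x)|\le c\,d_j^{-n/2}\|P_h(\theta_j\xi)\|$. For
$j=0$ this is an inverse inequality. For $j\ge1$ it is \eqref{SW} with
$d=\frac12\min\{d_j,\mbox{dist}(\omega_1,\partial\Omega)\}\simeq d_j$. Together
with $|\xi(x)|\le c\,h^{2-n/2}|w|_{H^2(B_h(x))}$ we obtain
\[
|w(x)-P_hw(x)|\le c\,h^2\sum_{j=0}^J\Big(1+(s/d_j)^{n/2}\Big)\le
c\,h^2\ell_h+c\,h^2(s/h)^{n/2}.
\]
Since $n/2<2$, Young's inequality bounds the last term by $s^2+ch^2$.
\end{proof}

\begin{theorem}\label{femup}
Assume \eqref{M}, and let $h$ be small. For all $\ub\in\U$ and all $\varrho\ge0$
we have
\[
\|u_\varrho-u_{\varrho h}\|^2+\varrho\,\|\nabla(u_\varrho-u_{\varrho h})\|^2
\le c\,h^2\ell_h .
\]
\end{theorem}

\begin{proof}
We start as in Falk's method \cite{Falk}. Let
$e_h:=u_{\varrho h}-P_hu_\varrho$. By \eqref{VIh} with $v_h=P_hu_\varrho$ and by
the definition of $w_\varrho$,
\begin{align*}
\langle u_{\varrho h}-u_\varrho,e_h\rangle+
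\varrho\,\langle\nabla(u_{\varrho h}-u_\varrho),\nabla e_h\rangle
&\le-\langle\nabla w_\varrho,\nabla e_h\rangle\\
&=\int_\Omega P_hw_\varrho\,dz_\varrho-\sum_i\mu_i\,P_hw_\varrho(x_i)=:D .
\end{align*}
Hence $\|u_\varrho-u_{\varrho h}\|_\varrho^2\le
\|u_\varrho-P_hu_\varrho\|_\varrho^2+2D$. Lemma \ref{ritz} gives
\[
-c\,h^2\ell_h\le P_hw_\varrho\le2w_\varrho+c\,h^2\ell_h\quad\mbox{in }\omega_1,
\]
and so $D\le ch^2\ell_h$ by Corollary \ref{apriori} and Lemma \ref{disccost}.
Finally, \eqref{AN}, the $H^2$ regularity and \eqref{costbound} give
\[
\|u_\varrho-P_hu_\varrho\|_\varrho^2\le
c\,h^2\big(\|\nabla u_\varrho\|^2+\varrho\,\|z_\varrho\|^2\big)\le c\,h^2 .
\]
For $\varrho=0$ the term with $z_\varrho$ is absent, and we use Corollary
\ref{apriori}.
\end{proof}

\subsection{Lower bound}
By \eqref{AN} and Corollary \ref{apriori}, the distance of $u_0$ to $V_h$ is at
most $ch$. The factor $\ell_h^{1/2}$ has a different origin: the load vector
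$(\langle\ub,\varphi_i\rangle)_{i=1}^M$ does not determine $u_0$ more
accurately.

Every element $\tau$ contains a ball $B_{\kappa h}(x_\tau)$ with a fixed
$\kappa\in(0,\frac12)$. Let $b\in C_0^\infty(B_\kappa(0))$ be radial and
nonnegative with $b(0)=1$, and set
\[
b_\tau(x):=h^2\,b\Big(\frac{x-x_\tau}{h}\Big),\qquad\beta:=\int_{\R^n}b\,dx .
\]
For a unit vector $\nu$, the second derivative $\partial_\nu^2b_\tau$ is bounded
by $c$ and is orthogonal to $V_h$. If $g$ is harmonic in $B_{\kappa h}(x_\tau)$,
the mean value property gives
\begin{equation}\label{mean}
\langle g,\partial_\nu^2b_\tau\rangle=\beta\,h^{n+2}\,\partial_\nu^2g(x_\tau).
\end{equation}

\begin{theorem}\label{femlow}
For every mesh with small $h$, whether or not it satisfies \eqref{M}, there are
two targets in $\U$ with the same load vector whose optimal states $u_0^{(1)}$
and $u_0^{(2)}$ satisfy
\[
\|u_0^{(1)}-u_0^{(2)}\|\ge c\,h\,\ell_h^{1/2}.
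\]
\end{theorem}

\begin{proof}
Let $r\simeq(h^2\ell_h)^{1/4}$. For $n=2,3$ we divide $Q$ into congruent cubes
$Q_j$ of side length $r$. For $n=1$ we take adjacent intervals $Q_j\subset Q$ of
length $\simeq r$ which cover at least half of $Q$, and whose end points are
among the points $x_\tau$. Let $Q_j'$ be the open cube of half the size with the
same center. We claim that there is a function $f$, orthogonal to $V_h$ and with
$|f|\le c\chi_\omega$, such that for some constant $a>0$
\begin{equation}\label{f}
Sf\le-2a\,h^2\ell_h\ \mbox{ at all vertices of the } Q_j,\qquad
Sf\ge-a\,h^2\ell_h\ \mbox{ in all } Q_j' .
\end{equation}
For $n=1$ we take $f=\sum b_\tau''$, where $x_\tau$ runs through the vertices.
Then $Sf=-\sum b_\tau$, and \eqref{f} holds. For $n=2,3$ let $R:=h^{3/4}$, and
let $f:=\sum_yf_y$, where $y$ runs through the vertices and
\[
f_y:=-\sum_{\tau:\ h\le|x_\tau-y|\le R}\partial_{\nu_\tau}^2b_\tau,\qquad
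\nu_\tau:=\frac{x_\tau-y}{|x_\tau-y|}.
\]
Since $R/r\le ch^{1/4}$, each element is used at most once, and
$|f|\le c\chi_\omega$. We apply \eqref{mean} to the Green function. In both
dimensions $E''(t)=\frac1{2\pi}t^{-n}$, and thus
\[
Sf_y(y)\le-\frac{\beta h^2}{2\pi}\sum_{\tau:\ h\le|x_\tau-y|\le R}
\frac{h^n}{|x_\tau-y|^n}+c\,h^2\le-c\,h^2|\log h| .
\]
For $x\in\overline Q$ with $|x-y|\ge r/4$ we obtain in the same way
$|Sf_y(x)|\le ch^2R^n|x-y|^{-n}$. The sum of these bounds over all such vertices
$y$ is at most $ch^2(R/r)^n|\log r|\le ch^2$. This proves \eqref{f}.

Let $\ub^{(1)}$ be the target of Lemma \ref{construct} for $\zeta=\chi_Q$ and
$q=0$, and let $\ub^{(2)}:=\ub^{(1)}-f$. The two targets have the same load
vector, and they belong to $\U$ after division by a fixed constant. Let
$e:=u_0^{(2)}-u_0^{(1)}$. As $w_0^{(1)}$ vanishes in $\overline Q$, we have
\[
0\le w_0^{(2)}=Se+Sf\quad\mbox{in }\overline Q .
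\]
For each $j$ there are two possibilities.
\begin{enumerate}
\item The measure $z_0^{(2)}$ vanishes in $Q_j'$. Then $\Delta e=1$ in $Q_j'$,
and testing with a scaled bump function gives
$\|e\|_{L^2(Q_j)}\ge c\,r^{2+n/2}$.
\item The measure $z_0^{(2)}$ does not vanish in $Q_j'$. By Corollary
\ref{apriori} there is a point $x\in Q_j'$ with $w_0^{(2)}(x)=0$. Then
\eqref{f} gives $Se(x)\le ah^2\ell_h$, while $Se\ge2ah^2\ell_h$ at the vertices
of $Q_j$. So the multilinear interpolant of $Se$ on $Q_j$ has an error of at
least $ah^2\ell_h\simeq r^4$ at $x$. By the Bramble--Hilbert lemma this error is
at most $c\,r^{2-n/2}|Se|_{H^2(Q_j)}$.
\end{enumerate}
Since $e=-\Delta Se$, we have $|Se|^2_{H^2(Q_j)}\ge c\,r^{4+n}$ in both cases.
Summation over $j$ gives
$\|e\|^2\ge c\,|Se|^2_{H^2(\Omega)}\ge c\,r^4\simeq h^2\ell_h$.
\end{proof}

\noindent
Consequently, any approximation of $u_0$ which is computed from the load vector
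alone has a worst-case error over $\U$ of at least $ch\ell_h^{1/2}$. We can now
prove the main result.

\begin{theorem}\label{thmmain}
Assume \eqref{M}. Then \eqref{main} holds for all small $h>0$ and $\varrho\ge0$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorems \ref{regup} and \ref{femup}. Since
$u_{\varrho h}$ depends on the target only through its load vector, the supremum
in \eqref{main} is at least $ch\ell_h^{1/2}$ by Theorem \ref{femlow}. By Theorems
\ref{reglow} and \ref{femup} it is also at least
$c\gamma(\varrho)-c'h\ell_h^{1/2}$. A suitable convex combination of these two
inequalities gives the lower bound.
\end{proof}

\begin{remark}
The choice $\varrho=h^2$ of {\rm\cite{GLS}} thus attains the best worst-case
order $h\ell_h^{1/2}$. The largest parameters which do so are of the order
$h^{4/3}$ for $n=1$, $h^2|\log h|^2/\log|\log h|$ for $n=2$, and $h^2|\log h|$
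for $n=3$.
\end{remark}

\subsection{Convergence of the control}
\begin{corollary}\label{control}
Assume \eqref{M}, let $\ub\in\U$, and let $h\to0$ and $\varrho\to0$. For $n=3$
assume in addition $h^2|\log h|=o(\varrho)$. Then
$-\Delta u_{\varrho h}\to z_0$ in $H^{-1}(\Omega)$.
\end{corollary}

\begin{proof}
If $h^2\ell_h=o(\varrho)$, this follows from Theorems \ref{cost} and
\ref{femup}. Passing to subsequences, we are left with $n\le2$ and
$\varrho=O(t^2)$, where $t:=h\ell_h^{1/2}$. The functions
$e_h:=u_{\varrho h}-P_hu_0$ are bounded in $H^1_0(\Omega)$ by Lemma
\ref{disccost}, and $\|e_h\|=O(t)$ by \eqref{main} and \eqref{AN}. Hence they
tend to zero weakly in $H^1_0(\Omega)$. In view of
\[
\|\nabla e_h\|^2=\sum_i\mu_i\,e_h(x_i)-\langle\nabla u_0,\nabla e_h\rangle
\]
it remains to show that the sum tends to zero. For $n=1$ this holds since
$e_h\to0$ uniformly.

For $n=2$ we cover $\omega_1$ by the disjoint squares $D_k$ of a grid of width
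$t$, and set $m_k:=\sum_{x_i\in D_k}\mu_i$. Let $\theta$ be one within the
distance $t$ from the center of $D_k$, zero beyond the distance $\sqrt t$, and
harmonic in between. Then $\|\nabla I_h\theta\|^2\le c/\ell_h$, so that
$m_k\le\langle\nabla u_{\varrho h},\nabla I_h\theta\rangle\le c\ell_h^{-1/2}$.
With Lemma \ref{disccost} we get $\sum_km_k^2\le c\ell_h^{-1/2}$. Let $D_k^*$ be
the concentric square of side length $3t$. The inverse and Sobolev inequalities
give
\[
\|e_h\|_{L^\infty(D_k)}\le c\,h^{-1/4}\|e_h\|_{L^8(D_k^*)}\le
c\,\ell_h^{1/8}\Big(\|\nabla e_h\|_{L^2(D_k^*)}+t^{-1}\|e_h\|_{L^2(D_k^*)}\Big).
\]
By the Cauchy--Schwarz inequality,
$\sum_i\mu_i|e_h(x_i)|=O(\ell_h^{1/8-1/4})\to0$.
\end{proof}

\section{Smooth targets}\label{sec:smooth}
The targets in Theorems \ref{reglow} and \ref{femlow} depend on $\varrho$ and
$h$, and they vary on small scales. One might expect better exponents for a
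fixed smooth target, as in the unconstrained case. In the plane this is not so.

\begin{theorem}\label{smooth}
Let $n=2$, and let a shape regular and quasi-uniform sequence of meshes with
$h\to0$ be given. There are a target $\ub\in\U\cap C_0^\infty(\omega)$, parameters
$\varrho_j\to0$, and a subsequence of meshes with sizes $h_j$ such that
\[
\|u_{\varrho_j}-u_0\|\ge c\,\frac{\varrho_j^{1/2}}{|\log\varrho_j|^3},\qquad
\inf_{v_h\in V_{h_j}}\|v_h-u_0\|\ge c\,\frac{h_j}{|\log h_j|^2}.
\]
In particular, $u_0\notin H^s(\Omega)$ for every $s>1$.
\end{theorem}

\begin{proof}
Fix pairwise disjoint discs $B_{2r_j}(y_j)\subset Q$, $j\ge1$, with
$r_j\le1/8$. For mesh sizes $h_j\le r_j^2$ to be chosen, let
$m_j:=|\log h_j|^{-2}$, and let $\zeta_j$ be the uniform measure of mass $m_j$ on
the circle $\partial B_{h_j}(y_j)$. With $t=|x-y_j|$ we define $p_j(x):=0$ for
$t\le h_j$, and
\[
p_j(x):=\frac{m_j}{8\pi}\Big[(t^2+h_j^2)\log\frac t{h_j}-t^2+h_j^2\Big]
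\quad\mbox{for } t\ge h_j .
\]
Then $p_j\in C^2(\R^2)$ and $\Delta p_j=\frac{m_j}{2\pi}\log^+(t/h_j)$. Hence
$\Delta^2p_j=\zeta_j$, and $p_j\ge0$ because $p_j$ is radial and subharmonic. Let
\[
q_j(x):=\psi\Big(\frac{x-y_j}{r_j}\Big)\,p_j(x),\qquad
F_j:=S^2\zeta_j-q_j,\qquad\ub_j:=-\Delta(\eta F_j).
\]
The function $\Delta^2F_j$ is smooth and supported in the ring
$r_j\le t\le2r_j$. Its $C^k$ norm, as well as $\|F_j\|$ and
$\|q_j\|_{H^2(\Omega)}$, is at most
\[
C(r_j,k)\,m_j\,|\log h_j|=C(r_j,k)\,|\log h_j|^{-1}.
\]
By interior elliptic regularity, $\ub_j$ is smooth, and each of its $C^k$ norms
tends to zero as $h_j\to0$. We can therefore choose a decreasing sequence $h_j$
with
\[
\|\ub_j\|_{C^j(\overline\Omega)}+\|q_j\|_{H^2(\Omega)}+m_j\le2^{-j}.
\]
Then $\ub:=\sum_j\ub_j$ belongs to $\U\cap C_0^\infty(\omega)$. It is the target
of Lemma \ref{construct} for $\zeta=\sum_j\zeta_j$ and $q=\sum_jq_j$, so that
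$u_0=S\zeta$.

We test $\zeta-z_\varrho=\Delta(u_\varrho-u_0)$ with $\psi((x-y_j)/h_j)$. Since
$z_\varrho\le1/\varrho$, this gives
\[
m_j\le4\pi h_j^2/\varrho+c\,h_j^{-1}\,\|u_\varrho-u_0\| .
\]
For $\varrho_j:=8\pi h_j^2/m_j$ we obtain
$\|u_{\varrho_j}-u_0\|\ge c\,m_jh_j\simeq m_j^{3/2}\varrho_j^{1/2}$. This is the
first estimate for large $j$, as $|\log\varrho_j|\simeq|\log h_j|$.

In the ring $h_j<t<r_j$ the function $u_0-m_jE(t)$ is harmonic, and its second
derivatives are at most $c\,r_j^{-2}\le c/h_j$. In the mesh of size $h_j$ we pick
an element $\tau$ with $2h_j\le|x_\tau-y_j|\le4h_j$, and let $\nu$ be the
direction of $x_\tau-y_j$. For $v_h\in V_{h_j}$ and large $j$, \eqref{mean}
yields
\[
\langle u_0-v_h,\partial_\nu^2b_\tau\rangle=
\beta\,h_j^4\,\partial_\nu^2u_0(x_\tau)\ge
\beta\,h_j^4\Big(\frac{m_j}{32\pi h_j^2}-\frac c{h_j}\Big)\ge c\,m_jh_j^2 .
\]
With $\|\partial_\nu^2b_\tau\|\le ch_j$ the second estimate follows, after we
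discard finitely many $j$. Finally, $u_0\in H^s(\Omega)$ with $1<s\le2$ would
imply $\|u_0-I_hu_0\|=O(h^s)$, which contradicts this estimate.
\end{proof}

\begin{remark}
The multiplier $w_0$ minimizes $\|\Delta w-\ub\|$ over all
$0\le w\in H^2(\Omega)\cap H^1_0(\Omega)$, i.e., it solves an obstacle problem
for the biharmonic operator. For smooth data, the interior $H^1$ regularity of
$u_0=\ub-\Delta w_0$ corresponds to the $H^3$ regularity proved by Frehse
{\rm\cite{Fr}}, see also {\rm\cite{CF}}. Theorem \ref{cost} shows that $u_0$
keeps this regularity for all targets in $\U$, and Theorem \ref{smooth} shows
that for $n=2$ it need not have more.
\end{remark}

\section{Conclusions}
For bounded targets of compact support, the sign constraint alone keeps the
energy cost of the control finite. The worst-case error of the state is given
by \eqref{main} as a function of both $\varrho$ and $h$. With $\varrho=h^2$ and
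under the mesh condition \eqref{M}, the method of \cite{GLS} has the best order
among all methods which use the same load vector. In two dimensions, smooth
targets and targets with jumps share the same worst-case exponents.

We have not decided whether the condition \eqref{M} can be weakened, whether
Theorem \ref{smooth} extends to $n=3$, or whether for $n=3$ and $\varrho=h^2$
the discrete controls converge strongly in $H^{-1}(\Omega)$.

\end{document}
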